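# Sample Complexity for Distributionally Robust Learning under χ² Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Every class of finite VC dimension is robustly learnable when a χ²-ball perturbs instances and labels together. This paper asks what happens when the ball perturbs only the instances. We show that learnability is then characterized by the diameter $D$ of the class, the largest number of points on which two hypotheses disagree. For every class of VC dimension $d$ on an infinite domain, every radius $\rho>0$ and all small $\varepsilon$, the sample complexity is $(d+\rho D)/\varepsilon^2$ up to one logarithmic factor, which some classes require. We then determine how far repeated labels help a VC class of infinite diameter. With $k$ labels per instance, the best attainable excess risk is of order $\min\{1,\log(1+\rho)/k\}$. Above this level, the sample complexity is $\exp(\Theta(\log^2(1+\rho)/(k\varepsilon^2)))$ up to polynomial factors.

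**Keywords:** distributional robustness, covariate shift, PAC learning, sample complexity, χ²-divergence

## 1. Introduction

A predictor is often deployed on a population whose composition differs from that of its training data, while the relation between an instance and its label stays the same. This is covariate shift (Shimodaira, 2000), and it is one of the main motivations for distributionally robust learning.

Concretely, let $P$ be a distribution over $\mathcal X\times\{+1,-1\}$ with marginal $P_{\mathcal X}$, and let $D_2(Q\|P)=\frac12\int(dQ/dP-1)^2dP$. We seek a predictor with small *covariate-robust risk*

$$R(h;P):=\sup\Big\{\mathbb E_{x\sim Q}\big[P(y\ne h(x)\mid x)\big]:\ Q\ll P_{\mathcal X},\ D_2(Q\|P_{\mathcal X})\le\rho\Big\}.\tag{1}$$

One line of research places the ball around the joint distribution of $(x,y)$. Zhou and Liu (2023) prove that finite VC dimension then suffices for learning, and that it is necessary for small $\rho$. Aigner-Horev et al. (2026) sharpen the agnostic sample complexity to $\tilde\Theta((1+\rho)d/\varepsilon^2)$. In the realizable case the joint ball and the ball in (1) give the same risk, and Zhou and Liu write that risk as an expectation over instances alone. In the agnostic case they differ, because the joint ball can also increase the label noise. This suggests the following question:

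> *Does VC dimension still characterize distributionally robust learnability when the χ²-ball moves only the instances? If not, what does?*

Although the adversary is weaker, the learning problem turns out to be harder. The main contributions are as follows.

- A class is learnable if and only if its diameter $D$ is finite. On an infinite domain, the sample complexity of every class is $(d+\rho D)/\varepsilon^2$ for small $\varepsilon$, up to a factor $\log((2+\rho)/\varepsilon)$. For Hamming balls, our bounds match up to constants.
- For every VC class of infinite diameter, $\Theta(\log(1+\rho)/\varepsilon)$ labels per instance are necessary and sufficient for finite sample complexity. At a fixed radius, $\Theta(1/(\varepsilon^2\log(1/\varepsilon)))$ labels per instance are necessary and sufficient for polynomial sample complexity.

In §2 we define the model. In §3 and §4 we state the results for single and repeated labels. We outline the proofs in §5 and prove the single-label lower bound in §6. We compare with earlier work in §7. The remaining proofs are in the appendices.

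## 2. Problem Setup

Throughout, $\mathcal H\subseteq\{+1,-1\}^{\mathcal X}$ has at least two members and $\rho>0$. Singletons are measurable, and we make the usual measurability assumptions on $\mathcal H$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write

$$c_\rho=\sqrt{1+2\rho},\qquad\lambda=\sqrt{2\rho},\qquad L=\log(1+\rho).$$

A *predictor* is a function $f:\mathcal X\to[-1,1]$, which predicts $+1$ with probability $(1+f(x))/2$. Our lower bounds hold for all such predictors. Our upper bounds use only $\pm1$-valued ones.

Let $\mu(x)=\mathbb E[y\mid x]$ and $V_f=-f\mu$. The conditional error of $f$ at $x$ is $(1+V_f(x))/2$, so

$$R(f;P)=\frac{1+F(V_f)}2,\qquad F(V):=\sup\big\{\mathbb E[wV]:\ w\ge0,\ \mathbb Ew=1,\ \mathbb Ew^2\le1+2\rho\big\}.$$

**Definition 1 (Covariate-Robust PAC Learnability)** *A $k$-labeled example is an instance $x\sim P_{\mathcal X}$ with $k$ labels drawn independently from $P(\cdot\mid x)$. Let $\mathcal M_k(\varepsilon,\delta;\mathcal H)$ be the least $m$ for which some possibly randomized rule, given $m$ independent $k$-labeled examples from any $P$, outputs $f$ with*

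$$R(f;P)\le\inf_{h\in\mathcal H}R(h;P)+\varepsilon$$

*with probability at least $1-\delta$. It is infinite if there is no such $m$. We call $\mathcal H$ learnable if $\mathcal M_1(\varepsilon,\delta;\mathcal H)<\infty$ for all $\varepsilon,\delta\in(0,1)$.*

**Definition 2 (Diameter; Ben-David and Urner, 2014)** *The diameter of $\mathcal H$ is $\sup_{h,h'\in\mathcal H}|\{x:h(x)\ne h'(x)\}|$.*

We denote the diameter by $D$ and the VC dimension by $d$, so that $1\le d\le D$.

## 3. Single-Label Case

We use the following known formula (Shapiro, 2017, Section 3.2; Duchi and Namkoong, 2021).

**Proposition 3 (Duality Formulation)** *For every bounded random variable $V$,*

$$F(V)=\min_{\eta\in\mathbb R}g_V(\eta),\qquad g_V(\eta):=\eta+c_\rho\|(V-\eta)_+\|_2 .$$

In particular, $F(V)$ depends only on the law of $V$. By its definition, $F$ is monotone, subadditive and positively homogeneous, and $F(V+a)=F(V)+a$ for constants $a$.

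**Lemma 4** *For every bounded $V$:*

*(a) $\mathbb EV\le F(V)\le\mathbb EV+\lambda\,\mathrm{sd}(V)$, and $F(V)\le c_\rho\|V\|_2$.*

*(b) If $\mathbb P(E)>0$ and $t=\min\{1,\sqrt{2\rho\,\mathbb P(E)}\}$, then $F(V)\ge(1-t)\mathbb EV+t\,\mathbb E[V\mid E]$.*

*(c) If $|V|\le1$, every minimizer of $g_V$ lies in $[-(c_\rho+1)/(c_\rho-1),\,1]$.*

**Proof** For (a), take $w=1$ for the lower bound and use Cauchy–Schwarz for the upper bounds. For (b), take $w=1-t+t\mathbb 1_E/\mathbb P(E)$. For (c), use $g_V(1)=1$ and $g_V(\eta)\ge\max\{\eta,\ \eta-c_\rho(1+\eta)\}$. ∎

**Theorem 5** *For every $\mathcal H$ with $D<\infty$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$,*

$$\mathcal M_1(\varepsilon,\delta;\mathcal H)\le C\,\frac{d+\rho D\log\frac{2+\rho}{\varepsilon}+(1+\rho)\log\frac1\delta}{\varepsilon^2}.\tag{2}$$

The proof is in §A.1.

**Remark 6** *The learner fixes its prediction at every point whose observed labels have a significant majority, and runs ordinary empirical risk minimization (ERM) elsewhere. As $\rho\to0$, the bound recovers the classical agnostic rate.*

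**Theorem 7** *Let $\mathcal X$ be infinite, $\varepsilon\le c\min\{1,\rho\}^2$ and $\delta\le c$. For every $\mathcal H$, with $D=\infty$ allowed,*

$$\mathcal M_1(\varepsilon,\delta;\mathcal H)\ge c\,\frac{d+\rho D+(1+\rho)\log\frac1\delta}{\varepsilon^2}.\tag{3}$$

*Furthermore, for the Hamming ball $\mathcal H=\{h:|h^{-1}(+1)|\le r\}$ with any $r\ge1$, the bound (2) is tight up to a universal constant.*

The proof is in §6 and §B.1.

**Corollary 8** *For every $\rho>0$, a class is learnable if and only if its diameter is finite.*

**Remark 9** *Thresholds, halfspaces, and even the two constant classifiers on $\mathbb N$ are therefore not learnable. Some restriction on $\varepsilon$ in Theorem 7 is needed: when $\varepsilon\ge5\rho$, ERM succeeds at the classical rate whatever the diameter (§A.2).*

## 4. Repeated-Label Case

With $k$ labels at $x$, every polynomial in $V_h(x)$ of degree at most $k$ has an unbiased estimator. Our learner replaces the function $(v-\eta)_+^2$ in Proposition 3 by such a polynomial.

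**Definition 10 (Certificate)** *For $\varphi:\{0,\dots,k\}\to\mathbb R$, let $B_\varphi(v)=\mathbb E\varphi(J)$, where $J\sim\mathrm{Bin}(k,(1+v)/2)$. A pair $(\eta,\varphi)$ is a certificate of size $A$ if $\max|\varphi|\le A$ and $B_\varphi(v)\ge(v-\eta)_+^2$ on $[-1,1]$.*

**Theorem 11** *Let $d<\infty$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. If $k\ge CL/\varepsilon$, then*

$$\mathcal M_k(\varepsilon,\delta;\mathcal H)\le\Big(\frac{2+\rho}\varepsilon\Big)^{C}\exp\Big(\frac{CL^2}{k\varepsilon^2}\Big)\Big(d+\log\frac1\delta\Big),$$

*and the learner outputs a member of $\mathcal H$.*

The proof is in §A.2.

**Theorem 12** *Let $D=\infty$, $\varepsilon\le c$ and $\delta\le1/4$. If $k\le cL/\varepsilon$, then $\mathcal M_k(\varepsilon,\delta;\mathcal H)=\infty$. For every $k$,*

$$\mathcal M_k(\varepsilon,\delta;\mathcal H)\ge\frac1{4\sqrt{1+\rho}}\exp\Big(\frac{cL^2}{k\varepsilon^2}\Big).$$

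The proof is in §B.2.

**Remark 13** *Let $\varepsilon_k=\inf\{\varepsilon:\mathcal M_k(\varepsilon,1/4;\mathcal H)<\infty\}$. There are exactly three cases:*

| Class | Best attainable excess risk $\varepsilon_k$ |
|---|---|
| $D<\infty$ | $0$ |
| $d<\infty$ and $D=\infty$ | $\Theta(\min\{1,\log(1+\rho)/k\})$ |
| $d=\infty$ | $\Theta(1)$ |

*The last row is the usual no-free-lunch theorem, because repeating a noiseless label gives no information. All constants are uniform in $\mathcal H$, $k$ and $\rho$.*

## 5. Proof overviews

**Upper bound in single-label case.** Replacing a prediction by the Bayes label helps under every covariate shift. We do this wherever the data reveal that label. Two corrected hypotheses then differ on at most $D$ points, where the signal is weak. Their conditional errors are within about $\sqrt{D/m}$ in $L^2$, so Lemma 4(a) lets us compare them by their ordinary errors.

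**Lower bound in single-label case.** On their disagreement set, one hypothesis is better on average and the other has the better upper tail. Which one is more robust depends on the conditional errors where they *agree*. We construct two worlds that differ only there, and that single labels cannot distinguish. To succeed in both, a predictor must detect which points of the disagreement set form the tail.

**Upper bound in repeated-label case.** We majorize $(v-\eta)_+^2$ by a smooth function whose $j$-th derivative is of order $(CL/\varepsilon)^j$. Its Taylor polynomial yields a certificate. For large $\rho$, a rapidly decaying smoothing kernel gives the factor $\log\rho$. For small $\rho$, making the majorant tangent at the right point gives the factor $\rho$.

**Lower bound in repeated-label case.** We construct a random variable $W$ whose first odd moments vanish, although $F(-W)$ is much larger than $F(W)$. A few labels cannot tell $W$ from $-W$, yet the two call for different predictors.

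## 6. Lower Bound in Single-Label Case

**Proof of (3).** If $D=\infty$, apply Theorem 12 with $k=1$. Otherwise, fix $h_0,h_1\in\mathcal H$ that disagree on exactly $D$ points. They agree on infinitely many points.

We first obtain the terms that do not involve $D$. Suppose that $\mu=\Delta h^*$ for some $h^*\in\mathcal H$ and constant $\Delta\in(0,1]$. Then $V_{h^*}=-\Delta$ and $V_f=-\Delta+\Delta|f-h^*|$. With $e_f=P(\operatorname{sign}f\ne h^*)$, Lemma 4 gives

$$R(f;P)-R(h^*;P)\ge\frac\Delta2\max\Big\{e_f,\ \min\{1,\sqrt{2\rho e_f}\}\Big\}.\tag{4}$$

The ordinary excess error of $\operatorname{sign}f$ is $\Delta e_f$, so Lemma 17 gives $\mathcal M_1\ge c(d+\log(1/\delta))/\varepsilon^2$.

Next put mass $t=8\varepsilon^2/\rho\le1/2$ on a point where $h_0\ne h_1$, and the rest on a point where they agree. Label by $h_0$ or $h_1$ without noise. By (4), the learner needs the correct sign at the first point. For one of the two targets, it therefore fails with probability at least $(1-t)^m/2$. Hence $\mathcal M_1\ge c\rho\log(1/\delta)/\varepsilon^2$.

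It remains to prove $\mathcal M_1\ge c\rho D/\varepsilon^2$. By the last bound, we may assume $D\ge400$. Set

$$v=\frac{\rho}{4(1+\rho)},\qquad\alpha=\frac v{1+\rho},\qquad q=\alpha+\lambda\sqrt{\alpha(1-\alpha)},\qquad s=\frac{10^4\varepsilon}v .$$

Then $\alpha\le1/16$, $\rho\alpha=4v^2$ and $2v\le q\le4v<1$. The assumption on $\varepsilon$ ensures $s\le v/16$.

**Construction.** Let $B$ consist of $\lfloor D/400\rfloor$ disjoint blocks of 400 disagreement points. Let $A$ be a set of $N$ agreement points. We will let $N\to\infty$ with $m$ fixed. Spread mass $\alpha$ uniformly over $B$ and mass $1-\alpha$ uniformly over $A$.

We specify the labels through $V=V_{h_0}$. In each block, independently choose a uniformly random *special* point. Put $V=s$ there, and $V=-2s/399$ on the rest of the block. On $A$, consider two worlds:

- In World I, $V=-v$.
- In World II, independently at each point, $V=-1$ with probability $v$ and $V=0$ otherwise.

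A single label at a fresh point of $A$ has the same law in both worlds. We can therefore couple the worlds so that the special points coincide and, with probability $1-o(1)$, so do the samples and the output $f$.

Write $\theta=fh_0$, so that $V_f=\theta V$. Let $\Theta$ be the average of $\theta$ over $B$, and let $\Theta_*$ be its average over the special points. Success implies $F(V_f)\le F(V_{h_i})+2\varepsilon$ for $i=0,1$.

**Claim 1.** *Success in World I implies $X:=1-\Theta_*+\frac{800}{399}(\Theta_*-\Theta)\le1/4$.*

Write $V=V_0+\xi$, where $V_0=-v\mathbb 1_A$, and let $\sigma=\mathrm{sd}(V_0)=v\sqrt{\alpha(1-\alpha)}$. The weight $w=1+\lambda(V_0-\mathbb EV_0)/\sigma$ spreads mass $q$ uniformly over $B$ and mass $1-q$ uniformly over $A$. It is thus feasible. Concavity of the square root gives

$$\mathrm{sd}(V)\le\sigma+\frac{\mathrm{Cov}(V_0,\xi)}\sigma+\frac{\mathbb E\xi^2}{2\sigma}.$$

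Since $\mathbb E\xi^2\le\alpha s^2/200$ and $\lambda\alpha/(2\sigma)\le q/v$, Lemma 4(a) yields

$$F(V)\le\mathbb E[wV]+\frac{qs^2}{200v}.$$

Now $(\theta-1)V\ge0$ on $A$, and its average over $B$ equals $sX/400$. Using $F(V_f)\ge\mathbb E[w\theta V]$, we obtain

$$2\varepsilon\ge\frac{qs}{400}\Big(X-\frac{2s}v\Big).$$

Hence $X\le1/8+0.04\le1/4$.

**Claim 2.** *Outside an event of probability $o(1)$, success in World II implies $\Theta_*\le1/4$.*

Let $A_0=\{x\in A:V(x)=0\}$. Its mass tends in probability to $(1-\alpha)(1-v)>1-4v=1/(1+\rho)$. Spread mass $v/10$ uniformly over the special points, and the rest uniformly over $A_0$. With probability $1-o(1)$, the resulting weight satisfies

$$\mathbb Ew^2\le\frac1{P(A_0)}+\frac{(v/10)^2}{\alpha/400}\le1+2\rho .$$

Therefore $F(V_f)\ge vs\Theta_*/10$. On the other hand, $V_{h_1}\le(2s/399)\mathbb 1_B$ and $F(\mathbb 1_B)\le q\le4v$, so $F(V_{h_1})\le8vs/399$. Success gives $\Theta_*\le80/399+0.002\le1/4$.

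Adding the two claims, success in both worlds forces

$$\Theta-\Theta_*\ge0.24.\tag{5}$$

Since $\Theta-\Theta_*\ge-2$ always, we get $\mathbb E[\Theta-\Theta_*]\ge0.19$ in World I for $\delta\le1/100$ and large $N$.

Finally, moving the special point of one block changes the label distribution at only two points. The Kullback–Leibler divergence between the resulting sample laws is at most $10m\alpha s^2/|B|$. By Pinsker's inequality, for each $x\in B$,

$$\big|\mathbb E[\theta(x)\mid x\text{ is special}]-\mathbb E\theta(x)\big|\le2\sqrt{5m\alpha s^2/|B|}.$$

Averaging over $x$ bounds $\mathbb E[\Theta-\Theta_*]$ by the same quantity. Thus $m\ge c|B|/(\alpha s^2)\ge c\rho D/\varepsilon^2$. ∎

The outputs $h_0$ and $h_1$ both have $\Theta=\Theta_*$, contrary to (5). So the class $\{h_0,h_1\}$ above is learnable, but not by any rule that outputs one of its members. This includes distributionally robust ERM.

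## 7. Discussion

We have characterized learnability under χ² covariate shift and found how many repeated labels restore the role of VC dimension. Three quantitative questions remain:

1. Which classes need the logarithm in (2)?
2. What is the sample complexity for $\rho^2\lesssim\varepsilon\lesssim\rho$ when $D$ is finite?
3. What is the best polynomial factor in Theorem 11? We have not tried to optimize it.

**Comparison with Zhou and Liu (2023).** For the joint ball, the robust risk is a nondecreasing function of the ordinary error (Hu et al., 2018). This underlies the bound $\tilde\Theta((d+\rho d)/\varepsilon^2)$ of Aigner-Horev et al. (2026). Restricting the ball to the instances replaces $\rho d$ by $\rho D$.

**Comparison with Duchi et al. (2023).** That paper studies worst-case shifts of the marginal and identifies the unobserved conditional risk as the central obstacle. It proves dimension-dependent guarantees and hardness results under smoothness assumptions. With $k$ replicates, it estimates the worst-subpopulation risk of a fixed model to accuracy $O(m^{-1/2}+k^{-1/2})$. Our results assume no smoothness and apply to each class individually. They show that the limit for learning under the χ²-ball is of order $1/k$, and they give its dependence on $\rho$.

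**Comparison with Ben-David and Urner (2014).** In that paper and in Bousquet and Zhivotovskiy (2021), finite diameter separates fast from slow rates in ordinary agnostic learning, under deterministic labels or bounded noise. We borrow two ideas from this work: correcting a hypothesis at observed points, and imitating noise by random labels on a large set. Here the diameter decides learnability itself, with no assumption on the noise.

**Comparison with Tian et al. (2017) and Vinayak et al. (2019).** These papers estimate a distribution of coin biases in Wasserstein-1 distance, at the rates $1/k$ and $1/\sqrt{k\log m}$. The same two regimes appear in §4. However, Lemma 4(b) shows that $F$ is no better than $\frac12$-Hölder in that distance, so applying their bounds directly loses a square root. The general method of polynomial approximation and moment matching goes back to Lepski et al. (1999). What the present problem requires in addition are the constructions of Propositions 14 and 15.

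## Appendix A. Proofs of Upper Bounds

### A.1 Proof of Theorem 5

Let $n$ be the right-hand side of (2), rounded up, with a large constant $C_0$ in place of $C$. Put

$$D'=d+\min\{1,\rho\}D+\log(4/\delta),\qquad\Lambda=\log(n/D').$$

Then $1\le\Lambda\le\log C_0+C\log((2+\rho)/\varepsilon)$.

The learner first draws a Poisson number of examples, with mean $n$. This number exceeds $2n$ with probability at most $e^{-n/3}\le\delta/4$, in which case the learner gives up. Let $N_x$ be the number of occurrences of $x$, and $S_x$ the sum of its labels. Call $x$ *flagged* if $|S_x|>\sqrt{2N_x\Lambda}$.

For $h\in\mathcal H$, let $\tilde h$ equal $\operatorname{sign}S_x$ at flagged points and $h$ elsewhere. The output $f$ is an ERM over $\{\tilde h:h\in\mathcal H\}$ on $n$ fresh examples.

Only atoms of $P_{\mathcal X}$ matter below, since a finite set of other points is null. For an atom $x$ of mass $p_x$, put $a_x=np_x\mu(x)^2$. The pairs $(N_x,S_x)$ are independent across atoms.

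Call $x$ *wrong* if it is flagged and $S_x\mu(x)<0$. Given $N_x=j\ge1$, Hoeffding's inequality bounds the probability of this by $e^{-\Lambda}z^j$, where $z=e^{-\mu(x)^2/2}$. Since $1-z\ge\mu(x)^2/3$,

$$\mathbb P(x\text{ is wrong})\le e^{-\Lambda}\,\mathbb E[N_xz^{N_x}]\le D'p_xe^{-a_x/3}.$$

Consequently,

$$\mathbb E\exp\Big(\frac13\sum_{x\text{ wrong}}a_x\Big)\le\prod_x(1+D'p_x)\le e^{D'}.$$

Call $x$ *missed* if $a_x\ge32\Lambda$ and $x$ is not flagged. Suppose that $a_x\ge32\Lambda$. When $N_x\ge np_x/2$, the flagging threshold is at most $N_x|\mu(x)|/2$. The Chernoff and Hoeffding bounds then give

$$\mathbb P(x\text{ is missed})\le e^{-np_x/8}+e^{-a_x/16}\le2e^{-a_x/16}.$$

At most $n/32$ atoms have $a_x\ge32\Lambda$, so

$$\mathbb E\exp\Big(\frac1{32}\sum_{x\text{ missed}}a_x\Big)\le(1+2e^{-\Lambda})^{n/32}\le e^{D'}.$$

By Markov's inequality, with probability at least $1-\delta/2$, the sums of $a_x$ over wrong points and over missed points are both at most $64D'$. The corrected class has VC dimension at most $d$. So by Lemma 16, with probability at least $1-\delta/4$, we have $\mathbb E[V_f-V_{\tilde h}]\le C\sqrt{D'/n}$ for all $h$.

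Assume these events and fix $h\in\mathcal H$. Since $V_{\tilde h}\le V_h+2|\mu|\mathbb 1_{\rm wrong}$, Lemma 4(a) gives

$$F(V_{\tilde h})\le F(V_h)+16c_\rho\sqrt{D'/n}.$$

The functions $f$ and $\tilde h$ differ on at most $D$ points, none of them flagged. Hence

$$\|V_f-V_{\tilde h}\|_2^2\le4(32\Lambda D+64D')/n .$$

Subadditivity and Lemma 4(a) now yield

$$F(V_f)-F(V_h)\le C\sqrt{\frac{(1+\rho)D'+\rho D\Lambda}n}.$$

As $(1+\rho)D'\le d+3\rho D+(1+\rho)\log(4/\delta)$, this is at most $2\varepsilon$ for large $C_0$. The learner uses at most $3n$ examples. ∎

### A.2 Proof of Theorem 11

We first treat $\varepsilon\ge5\rho$, where one label suffices. Let $\Phi(V)=\mathbb EV+\lambda\,\mathrm{sd}(V)$. For $|V|\le1$,

$$\Phi(V)-4\rho\le F(V)\le\Phi(V).$$

Indeed, if $\mathrm{sd}(V)\ge2\lambda$, then the weight $1+\lambda(V-\mathbb EV)/\mathrm{sd}(V)$ is feasible. Otherwise $\lambda\,\mathrm{sd}(V)\le4\rho$.

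The second moment $\mathbb EV_h^2=\mathbb E\mu^2$ does not depend on $h$. So, with $a=\mathbb EV_{\hat h}-\mathbb EV_h$,

$$F(V_{\hat h})-F(V_h)\le a+\lambda\sqrt{2|a|}+4\rho\le2a_++5\rho .$$

By Lemma 16, ERM therefore succeeds with $C(d+\log(1/\delta))/\varepsilon^2$ examples.

For smaller $\varepsilon$, we first show that good certificates exist and then minimize over them.

**Proposition 14** *Let $\varepsilon<\min\{1,5\rho\}$ and $k\ge CL/\varepsilon$. For every $V$ with $|V|\le1$, there is a certificate $(\eta,\varphi)$ of size $A=C\varepsilon^{-2}\exp(CL^2/(k\varepsilon^2))$ such that*

$$\eta+c_\rho\sqrt{\mathbb EB_\varphi(V)}\le F(V)+\varepsilon.$$

**Proof** Let $\eta^*$ minimize $g_V$.

*Case $\rho>1$.* Take $r=2+\lceil\log(1+2\rho)\rceil$, $b=\varepsilon/10$ and $\eta=\eta^*+2b$. Then $|\eta|\le4$ by Lemma 4(c). Let $Z$ and $G$ be as in Lemma 19, with $Z$ independent of $V$. We have

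$$(V-\eta+bZ)_+\le(V-\eta^*)_++b(Z-2)_+ .$$

It follows that $\eta+c_\rho\sqrt{\mathbb EG(V)}\le F(V)+5b$.

Apply Lemma 20 to $G$ with $t=0$ and $\omega=2r/b\le CL/\varepsilon$. This gives a certificate of the required size, at an additional cost of at most $Cc_\rho e^{-k/2}\le\varepsilon/2$.

*Case $\rho\le1$.* Take $b=c_0\varepsilon/\rho\le1$ for a small constant $c_0$. Let $\eta=\eta^*-b$, $Y=(V-\eta)_+$ and $s=\mathbb EY$. The triangle inequality gives

$$g_V(\eta)\le F(V)+(c_\rho-1)b\le F(V)+\rho b.\tag{6}$$

If $\eta\le-1$, then $(v-\eta)_+^2=v^2-2\eta v+\eta^2$ on $[-1,1]$. Here $k\ge2$, and the U-statistic for this quadratic is bounded by $(1+|\eta|)^2\le C/\varepsilon^2$, by Lemma 4(c). This case then follows from (6). Assume from now on that $\eta>-1$.

We have $c_\rho\|Y\|_2=g_V(\eta)-\eta\ge F(V)-\eta\ge b$. So the convex function $g_V$ is differentiable at $\eta$, and $g_V'(\eta)\le0$ gives $\|Y\|_2\le c_\rho s$. Thus $s\ge b/3$ and $\mathrm{Var}(Y)\le2\rho s^2$.

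Put $t=\eta+s=\mathbb E\max\{V,\eta\}\in[-1,1]$, so that $s\le2$. Write $z=(v-t)/s$ and $\zeta(v)=\min\{1,z^2\}$. Since $\zeta(V)\le(Y-s)^2/s^2$,

$$\mathbb E\zeta(V)\le2\rho,\qquad\text{and}\qquad(v-t)^2\le4\zeta(v)\ \text{ on }[-1,1].\tag{7}$$

Take $G$ from Lemma 19 with $r=2$, and let $E(v)=G(v)-(v-\eta)_+^2$. Since $Z$ is symmetric and $\mathbb EZ^2\le1$, we have $0\le E\le b^2$. For $v>\eta$, moreover,

$$E'(v)=\mathbb E(b|Z|-v+\eta)_+\le\frac{b^2}{4(v-\eta)},\qquad|E''(v)|=\mathbb P(b|Z|>v-\eta)\le\frac{b^2}{(v-\eta)^2}.$$

We now remove this error near $t$. Let $\ell(z)=E(t)+sE'(t)z$ and $\beta(z)=(\sin z/z)^2$. Then $\zeta/4\le1-\beta\le\zeta$ and $|z|\beta\le1$.

For $|z|\le1/2$, Taylor's theorem gives $|E-\ell|\le2b^2z^2$, while $|\ell|(1-\beta)\le2b^2z^2$. For $|z|>1/2$, we have $|E-\ell\beta|\le5b^2/4$. In both cases $|E-\ell\beta|\le5b^2\zeta$. Therefore

$$\tilde G:=G-\ell\beta+20b^2(1-\beta)\quad\text{satisfies}\quad0\le\tilde G(v)-(v-\eta)_+^2\le25b^2\zeta(v).$$

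The identities $\beta(z)=\int_0^12(1-u)\cos(2uz)\,du$ and $z\beta(z)=\int_0^1\sin(2uz)\,du$ bound the $j$-th derivatives of both functions by $2^j$. Hence $|\tilde G^{(j)}|\le C\omega^j$ on $[-1,1]$, with $\omega=6/b\le CL/\varepsilon$.

Apply Lemma 20 to $\tilde G$ at $t$. By (7) and $e^{-k}\le b^2$, the resulting certificate has $\mathbb EB_\varphi(V)\le\mathbb EY^2+C\rho b^2$. As $\|Y\|_2\ge b/3$, inequality (6) gives

$$\eta+c_\rho\sqrt{\mathbb EB_\varphi(V)}\le F(V)+C\rho b .$$

The last constant does not depend on $c_0$, so a small $c_0$ finishes the proof. ∎

We now define the learner. By discarding labels, we may assume $k\le\lceil C\max\{L/\varepsilon,L^2/\varepsilon^2\}\rceil$. For an example $(x,y_1,\dots,y_k)$, let $J_h$ count the labels that differ from $h(x)$. Then $\mathbb E\varphi(J_h)=\mathbb EB_\varphi(V_h)$. By Proposition 3, every certificate satisfies

$$F(V_h)\le\eta+c_\rho\big(\mathbb E\varphi(J_h)\big)_+^{1/2}.\tag{8}$$

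The learner minimizes the empirical version of the right-hand side to within $\varepsilon/2$, over $h\in\mathcal H$ and certificates of size $A$.

For each $j$, the events $\{J_h=j\}$ form a class of VC dimension at most $d$, because on a given example they depend on $h$ only through $h(x)$. By Lemma 16, with probability at least $1-\delta$, all their empirical frequencies are accurate to within

$$\alpha=C\sqrt{\big(d+\log((k+1)/\delta)\big)/m}.$$

The empirical objective is then uniformly within $c_\rho\sqrt{A(k+1)\alpha}$ of the right-hand side of (8). This is at most $\varepsilon/4$ for the stated sample size. By (8) and Proposition 14, the output satisfies $F(V_{\hat h})\le F(V_h)+2\varepsilon$ for all $h\in\mathcal H$. ∎

## Appendix B. Proofs of Lower Bounds

### B.1 The Logarithm in Theorem 7

We use a sparse construction in the style of Massart and Nédélec (2006). The Hamming ball has $d=r$ and $D=2r$. Let $N=\lfloor\rho/(32\varepsilon^2)\rfloor$. The assumption on $\varepsilon$ gives $N\ge16$ and $\log N\ge c\log((2+\rho)/\varepsilon)$.

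Take the uniform marginal on $r$ rows of $N$ points. Let $h^*$ be positive at one uniformly random point of each row, and let $\mu=h^*/2$. By (4), success implies $e_f\le8\varepsilon^2/\rho\le1/(4N)$. So $\operatorname{sign}f$ is exactly right on at least $3r/4$ rows. For a fixed $f$, this has probability at most $2^rN^{-3r/4}\le N^{-r/2}$.

Comparing with the distribution that has $\mu\equiv-1/2$ shows that the mutual information between $h^*$ and the sample is at most $m\log3/(2N)\le m/N$. Lemma 18 gives

$$\tfrac38r\log N\le m/N+\log2 .$$

Hence $m\ge rN\log N/8$. Together with (3), this matches (2). ∎

### B.2 Proof of Theorem 12

**Proposition 15** *For every integer $K\ge1$, there is a random variable $W\in[-1,1]$ with $\mathbb EW^j=0$ for all odd $j\le K$, such that $\Gamma:=F(-W)$ satisfies*

$$\Gamma\ge c\min\{1,L/K\}\qquad\text{and}\qquad F(W)\le\Gamma/16 .$$

**Proof** If $\rho<144$, put $n=1$ and $\kappa=\rho/10^4$. Otherwise put $\kappa=1/48$, and let $n$ be the largest odd integer with $96^n\le2\rho/3$. With $\tau=(\kappa/2)^n$, both cases give

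$$\min\{1,\sqrt{2\rho\tau/3}\}\ge48\kappa,\qquad\rho\tau\le C\kappa^2,\qquad\kappa n\ge cL,\qquad\kappa\ge c\min\{1,L\}.\tag{9}$$

By the extremal property of Chebyshev polynomials, $\tau|p(1)|\le\max_{[-\kappa,\kappa]}|p|$ whenever $\deg p\le n$. Lemma 21 then gives a positive measure $\sigma_0$ on $[-\kappa,\kappa]$, of mass at most 1, such that $\nu=\tau\delta_{-1}+\sigma_0$ has vanishing odd moments up to order $n$.

We next choose a scale $a$ and a measure $\sigma$ that cancels the remaining odd moments. If $n\ge K$, take $a=1$ and $\sigma=0$. Otherwise let $u=n/K$ and $a=\gamma u$, where $\gamma\le1/(2e^2)$ is a small universal constant. Suppose that $p$ is odd, $\deg p\le K$, and $|p(x)|\le1+x^2/u^2$ on $[-1,1]$. Lemma 22 gives

$$\Big|\int p(ax)\,d\nu\Big|\le9e^{2n}\sum_{j\ge n+2}\gamma^j(\tau+\kappa^n)\le36(2e^2\gamma)^n\gamma^2\tau\le540\gamma^3\tau=:\beta .$$

By Lemma 21, there is a positive measure $\sigma$ on $[-1,1]$ with $\int(1+x^2/u^2)\,d\sigma\le\beta$, such that $\int p\,d\sigma=-\int p(ax)\,d\nu$ for all odd $p$ of degree at most $K$.

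Let $\nu_a$ be the image of $\nu$ under $x\mapsto ax$. Give $W$ the law $(\nu_a+\sigma)/3$, with the remaining mass at 0. Its odd moments up to order $K$ vanish. Lemma 4(b), applied to $\{W=-a\}$, and (9) give

$$\Gamma\ge48\kappa a\ge c\min\{1,L/K\}.$$

Only $\sigma$ puts mass above $\kappa a$. So $F(W)\le\kappa a$ if $\sigma=0$. Otherwise, Lemma 4(a) gives

$$F(W)\le\kappa a+F\big((W-\kappa a)_+\big)\le\kappa a+\beta u+\lambda u\sqrt\beta=a\Big(\kappa+540\gamma^2\tau+\sqrt{1080\gamma\rho\tau}\Big).$$

By (9) and $\tau\le\kappa$, this is at most $3\kappa a\le\Gamma/16$ for small $\gamma$. ∎

Fix a learner that succeeds with $m$ examples, and an integer $K$ with $1\le K\le k$. Take $W$ from Proposition 15, let $s=\frac14\sqrt{K/k}$, and define

$$U_1=s(W-\Gamma/4),\qquad U_2=s(-W-\Gamma/4).$$

For each $N$, choose $h_0,h_1\in\mathcal H$ and $N$ points on which they disagree, and take the uniform marginal on those points. In World $i$, draw the values $V_{h_0}(x)$ independently from the law of $U_i$. Then $V_{h_1}=-V_{h_0}$. Let $\bar\theta$ be the average of $fh_0$ over the $N$ points.

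Given the sample and the output, the values at unsampled points remain independent copies of $U_i$. For each fixed $\eta$, the Chebyshev and Jensen inequalities therefore give, as $N\to\infty$,

$$\frac1N\sum_x(V_f(x)-\eta)_+^2\ge\mathbb E_{U_i}(\bar\theta U_i-\eta)_+^2-o_{\mathbb P}(1).$$

Both averages are Lipschitz in $\eta$ on the compact interval of Lemma 4(c), so this holds uniformly there. Hence $F(V_f)\ge F(\bar\theta U_i)-o_{\mathbb P}(1)$, with $\bar\theta$ treated as a constant inside $F$. Likewise, $F(V_{h_0})\to F(U_i)$ and $F(V_{h_1})\to F(-U_i)$ in probability.

- In World 1, $F(U_1)\le-3s\Gamma/16$. If $\bar\theta\le1/2$, then $F(\bar\theta U_1)\ge\bar\theta\,\mathbb EU_1\ge-s\Gamma/8$.
- In World 2, $F(-U_2)\le5s\Gamma/16$. If $\bar\theta>1/2$, then $F(\bar\theta U_2)\ge3s\Gamma/8$.

Suppose that $2\varepsilon<s\Gamma/16$. For a universal $c_1$, this holds whenever

$$\varepsilon<c_1\sqrt{K/k}\,\min\{1,L/K\}.\tag{10}$$

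Then $\bar\theta$ identifies the world with error probability at most $\delta+o(1)$. Let $T$ be the total variation distance between the two laws of the $k$ labels at one point. Repeated instances have probability $o(1)$, so $mT\ge1-2\delta\ge1/2$.

To bound $T$, let $a=-s\Gamma/4$ and $\xi_j=-h_0(x)y_j$. Relative to independent signs with mean $a$, the two laws of $\xi$ have densities

$$\mathbb E_W\prod_{j\le k}\Big(1\pm sW\frac{\xi_j-a}{1-a^2}\Big).$$

Expanding the product and using orthogonality gives

$$T^2\le\sum_{K<j\le k}\binom kj\Big(\frac{s^2}{1-a^2}\Big)^j\le\sum_{K<j\le k}\Big(\frac{2eks^2}j\Big)^j\le e^{-K}.$$

If $K=k$, then $T=0$, a contradiction. This proves the first assertion. If $K<k$, we obtain $m\ge e^{K/2}/2$.

For the second assertion, let $\Lambda=c_1^2L^2/(4k\varepsilon^2)$ and consider three cases.

- If $\Lambda\ge k$, then (10) holds with $K=k$, so $\mathcal M_k=\infty$.
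- If $\max\{1,L\}\le\lfloor\Lambda\rfloor<k$, then (10) holds with $K=\lfloor\Lambda\rfloor$, so $m\ge e^{\Lambda/2}/4$.
- Otherwise $\Lambda<L+1$, so $e^{\Lambda/2}/(4\sqrt{1+\rho})<1$. At least one example is always needed. ∎

## Appendix C. Auxiliary Lemmas

The first three lemmas are standard.

**Lemma 16 (Talagrand, 1994)** *For a class of events of VC dimension at most $d$, where $d\ge1$, with probability at least $1-\delta$ all empirical frequencies in $m$ independent draws are within $C\sqrt{(d+\log(1/\delta))/m}$ of their probabilities.*

**Lemma 17 (Shalev-Shwartz and Ben-David, 2014, §28.2)** *For $\varepsilon,\delta\le c$, attaining ordinary excess error $\varepsilon$ with probability $1-\delta$ requires $c(d+\log(1/\delta))/\varepsilon^2$ examples. The hard distributions have $\mu=\Delta h^*$ for some $h^*\in\mathcal H$ and constant $\Delta>0$.*

**Lemma 18 (Fano's Inequality)** *Suppose that each fixed output succeeds for a random target with probability at most $p$. If a rule succeeds with probability at least $1-\delta$, then $(1-\delta)\log(1/p)\le I+\log2$, where $I$ is the mutual information between the target and the data.*

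The next lemma concerns the classical Jackson kernels.

**Lemma 19** *For an integer $r\ge2$, let $Z$ have density proportional to $(\sin x/x)^{2r}$. Then $\mathbb E(|Z|-2)_+^2\le8e^{-r}$, and $\mathbb EZ^2=3/4$ when $r=2$. For $b\in(0,1]$ and $|\eta|\le4$, the function $G(v)=\mathbb E(v-\eta+bZ)_+^2$ satisfies $G(v)\ge(v-\eta)_+^2$, and $|G^{(j)}|\le C(2r/b)^j$ on $[-1,1]$ for all $j\ge0$.*

**Proof** The normalizing constant is at least $2(\sin1)^{2r}$. So the tail moment is at most

$$(\sin1)^{-2r}\int_2^\infty x^{2-2r}dx\le8(2\sin1)^{-2r}\le8e^{-r}.$$

For $r=2$, the variance is $(\pi/2)/(2\pi/3)$. Jensen's inequality gives the lower bound on $G$.

The derivatives of order at most two are bounded because $\mathbb EZ^2\le C$. The density $\psi$ of $bZ$ has Fourier transform supported in $[-2r/b,2r/b]$, so Fourier inversion gives $|\psi^{(j)}|\le(2r/b)^{j+1}$. Finally, $G'''(v)=2\psi(v-\eta)$. ∎

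**Lemma 20** *Let $\omega\ge1$, $k\ge30\omega$ and $t\in[-1,1]$. Suppose that $|G^{(j)}|\le M\omega^j$ on $[-1,1]$ for all $j\ge0$. Then there is $\varphi$ with $\max|\varphi|\le5M\exp(4e^2\omega^2/k)$ and*

$$G(v)\le B_\varphi(v)\le G(v)+2Me^{-k}(v-t)^2\quad\text{on }[-1,1].$$

**Proof** Assume $M=1$, and let $T$ be the Taylor polynomial of $G$ of degree $k$ at $t$. Then

$$|G-T|\le\frac{(\omega|v-t|)^{k+1}}{(k+1)!}\le e^{-k}(v-t)^2.$$

So $p=T+e^{-k}(v-t)^2$ lies between the required bounds.

For $j\le k$ and $i=k+1-j$, we have $|G^{(j)}-T^{(j)}|\le\omega^j(2\omega)^i/i!$. The factor $(2\omega)^i/i!$ is at most 1 if $j\le k/2$, and at most $e^{2\omega}\le2^j$ otherwise. Hence $|p^{(j)}|\le3(2\omega)^j$ on $[-1,1]$.

There is a unique symmetric multi-affine function $\Psi$ of $k$ variables with $\Psi(v,\dots,v)=p(v)$. On sign vectors it is a function $\varphi$ of the number of positive entries, and $B_\varphi=p$. Let $e_j$ be the $j$-th elementary symmetric polynomial. By uniqueness, for every $a$,

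$$\Psi(\xi)=\sum_{j=0}^k\frac{p^{(j)}(a)}{j!}\cdot\frac{e_j(\xi_1-a,\dots,\xi_k-a)}{\binom kj}.$$

For a sign vector $\xi$, choose $a$ to be its mean. The numbers $z_i=\xi_i-a$ satisfy $\sum z_i=0$ and $\sum z_i^2\le k$. So $|\prod_i(1+\zeta z_i)|\le e^{k|\zeta|^2/2}$ for complex $\zeta$, and Cauchy's estimate gives the known bound $|e_j(z)|\le(ek/j)^{j/2}$. Using $\binom kj\ge(k/j)^j$, $j^j\le e^jj!$ and Cauchy–Schwarz,

$$|\Psi(\xi)|\le3\sum_{j\ge0}\frac{(2e\omega/\sqrt k)^j}{\sqrt{j!}}\le3\sqrt2\exp(4e^2\omega^2/k).\qquad∎$$

**Lemma 21** *Let $\psi$ be positive, even and continuous on $I=[-b,b]$. Let $\ell$ be a linear functional on the odd polynomials of degree at most $n$, with $|\ell(p)|\le\beta\max_I(|p|/\psi)$. Then $\ell(p)=\int p\,d\sigma$ for a positive measure $\sigma$ on $I$ with $\int\psi\,d\sigma\le\beta$.*

**Proof** The Hahn–Banach and Riesz theorems give a signed representing measure with $\int\psi\,d|\sigma|\le\beta$. Reflecting its negative part through the origin and reversing the sign of that part leaves the integrals of odd functions unchanged. ∎

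**Lemma 22** *Let $u\in(0,1]$, and let $p=\sum_{j\le K}p_jx^j$ be a real polynomial with $|p(x)|\le1+x^2/u^2$ on $[-1,1]$. Then $|p_j|\le9e^{2Ku}u^{-j}$ for all $j$.*

**Proof** The function $e^{iK\zeta}p(\sin\zeta)/(1-i\zeta/u)^2$ is analytic on the closed upper half-plane and vanishes at infinity there. Its modulus is at most 1 on the real line. The maximum principle and conjugation give

$$|p(\sin\zeta)|\le e^{K|\zeta|}(1+|\zeta|/u)^2\quad\text{for all complex }\zeta .$$

If $|z|=u$, then $|\arcsin z|\le\arcsin u\le2u$, so $|p(z)|\le9e^{2Ku}$. Apply Cauchy's estimate. ∎

## References

E. Aigner-Horev, D. Rosenberg, and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. In *COLT*, 2014.

O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

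J. Duchi, T. Hashimoto, and H. Namkoong. Distributionally robust losses for latent covariate mixtures. *Operations Research*, 2023.

J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *The Annals of Statistics*, 49(3):1378–1406, 2021.

W. Hu, G. Niu, I. Sato, and M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? In *ICML*, 2018.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *The Annals of Statistics*, 2006.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

A. Shapiro. Distributionally robust stochastic programming. *SIAM Journal on Optimization*, 27(4):2258–2275, 2017.

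H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

M. Talagrand. Sharper bounds for Gaussian and empirical processes. *The Annals of Probability*, 1994.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

Z. Zhou and W. Liu. Sample complexity for distributionally robust learning under χ²-divergence. *Journal of Machine Learning Research*, 24:1–27, 2023.
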